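\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Rmax{\mathbb{R}_{\max}}
\def\N{\mathcal{N}}
\def\D{\mathcal{D}}
\def\M{\mathcal{M}}
\def\ins#1{\mathsf{#1}}

\title{Newton's method over the max-plus semiring: \\ undershooting and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we show that Newton's method with undershooting, proposed by Hook for max-plus $2$-norm regression, can carry out any computation. We construct one integer regression problem for which it is undecidable whether the iteration, run in exact arithmetic from a given rational point, converges to an exact solution or fails to converge at all. The same problem works for every sequence of step sizes that is bounded away from one and has divergent sum, even if the steps tend to zero or are chosen adaptively. We also prove that termination under Hook's stopping rule is undecidable for each constant rational step size in $(0,1)$, provided that the rule waits at least two iterations. With full steps, deciding whether an exact solution is reached is PSPACE-complete. Our problems have many repeated rows, and we make no claim about generic data.
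\end{abstract}

\section{Introduction}

The max-plus semiring $\Rmax$ is the set $\R\cup\{-\infty\}$ with the operations $a\oplus b=\max\{a,b\}$ and $a\otimes b=a+b$. A matrix $A\in\Rmax^{n\times d}$ acts on vectors by $(A\otimes\bm{x})_i=\max_j(a_{ij}+x_j)$. Hook \cite{hook17} showed that maximum likelihood estimation of max-plus dynamical systems, network edge lengths and max-plus polynomials leads to the following problem.

\begin{problem}\label{reg}
Given $A\in\Rmax^{n\times d}$, with a finite entry in each row, and $\bm{y}\in\R^n$, minimize
$$R(\bm{x})=\tfrac12\|A\otimes\bm{x}-\bm{y}\|_2^2 .$$
\end{problem}

The residual $R$ is piecewise quadratic. The practical solver in \cite{hook17,hook19} is the iteration
\begin{equation}\label{iter}
\bm{x}(k+1)=(1-\mu_k)\bm{x}(k)+\mu_k\,\N\big(\bm{x}(k)\big),
\end{equation}
where $\N(\bm{x})$ minimizes a quadratic piece that is active at $\bm{x}$. Hook observed that full steps $\mu_k=1$ can produce periodic orbits, and proposed two remedies. The first is to undershoot, by taking $\mu_k<1$, possibly varying with $k$. The second is to stop when the best residual has failed to improve for $t$ consecutive iterations. His experiments use $\mu=1$ and $\mu=0.05$, with $t=5$. He also proved that recognizing a local minimum of $R$ is NP-hard, and asked for algorithms with better guarantees.

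This leaves open whether the iteration itself can be repaired, by a better choice of step sizes or by a better stopping rule. There is some reason to hope so. The Newton step is a subgradient step in which each coordinate is scaled by a number in $[1/n,1]$. For the unscaled subgradient method on a locally Lipschitz semialgebraic function, every accumulation point of a bounded orbit is stationary when $\sum\mu_k=\infty$ and $\sum\mu_k^2<\infty$ \cite{ddkl}.

We show that there is no such repair. Call $(\mu_k)$ a \emph{schedule} if $0<\mu_k\leq1$ and $\sum_k\mu_k=\infty$. All arithmetic is exact.
\begin{itemize}
\item Theorem~\ref{main} gives a single solvable system $A\otimes\bm{x}=\bm{y}$ on which \eqref{iter} simulates a universal machine, from open sets of initial points and under \emph{every} schedule bounded by a given $\bar\mu<1$. If the machine halts then the orbit converges to an exact solution. Otherwise the orbit does not converge and none of its accumulation points is a local minimum.
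\item Theorem~\ref{term} treats \cite[Algorithm 2]{hook17} with its own stopping rule. For each rational $\mu\in(0,1)$ there is a single problem on which termination is undecidable for every $t\geq2$. So the iteration count $k$ in the cost estimate $\mathcal{O}(knd)$ of \cite{hook17} has no computable bound, even among the runs that terminate.
\item Theorem~\ref{pspace} shows that these results need undershooting. With full steps it is decidable, and PSPACE-complete, whether an exact solution is reached. Periods can be exponential in $d$.
\end{itemize}
By contrast, a solvable max-plus system can be solved in $\mathcal{O}(nd)$ operations \cite[Chapter 3]{butk}.

Iterations of this type are also used in convex piecewise linear fitting, where full steps are known to cycle \cite{mb}, and, with damping, in fitting regression trees \cite{llx}. It is well known that suitably designed piecewise affine maps and piecewise constant vector fields simulate Turing machines \cite{kcg,amp}. Predicting the simplex method or the $k$-means method is PSPACE-complete \cite{fs,rw}. None of these results applies to \eqref{iter}. Here all coordinates that move do so with the same unknown rate, and variables interact only by competing for rows of one objective. We borrow three general ideas: storing numbers in clocks that can be paused \cite{hkpv}, encoding counters so as to tolerate timing errors \cite{hr}, and using handshakes in place of a global clock \cite{muller}. The main new step is Lemma~\ref{track}, which shows that the maximum of a group of competing variables follows prescribed dynamics, with an error that is small uniformly over all schedules.

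Section~\ref{newton} describes the Newton map and gives a small example. In Section~\ref{flow} we associate a regression problem with a flowchart, and in Section~\ref{sim} we show that the iteration executes the flowchart. The three theorems are proved in Section~\ref{results}.

\section{Newton's method}\label{newton}

Define the \emph{targets} $\beta_{ij}=y_i-a_{ij}$, so that
$$(A\otimes\bm{x}-\bm{y})_i=\max_j\,(x_j-\beta_{ij}).$$
We call this expression the $i$th \emph{row}. The variable $x_j$ \emph{wins} the row if $j$ is the least index attaining the maximum. The Newton map of \cite{hook17} fixes the winners and returns the closest minimizer of the resulting quadratic. Hence $\N(\bm{x})_j$ is the mean of the targets $\beta_{ij}$ over the rows that $x_j$ wins, and $\N(\bm{x})_j=x_j$ if it wins none. We write $\N_\xi$ for the component belonging to a variable $\xi$ and call it the \emph{Newton value} of $\xi$.

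\begin{example}\label{pair}
Take the rows $x_1-1$ and $x_2-1$, together with $K$ copies of $\max\{x_1,x_2\}$. One variable has Newton value $1/(K+1)$ and the other has Newton value $1$. Therefore $x_1+x_2\to1+1/(K+1)$, for every initial point and every schedule. It follows that $\liminf_kR\big(\bm{x}(k)\big)\geq K/8$, although $R(\bm{0})=1$.
\end{example}

In this example a few extra rows would barely change the Newton value of the larger variable, but they could decide that of the smaller one. So other variables can steer $\max\{x_1,x_2\}$, and can also read it almost without disturbing it. This is the basis of our construction.

We specify problems by listing their rows, and take $\bm{y}=\bm{0}$. A variable that occurs several times in a row keeps its smallest target. The iteration commutes with scaling all targets and variables by a positive constant, so rational targets can be made integral. An absent variable corresponds to $a_{ij}=-\infty$. All of our orbits stay in a cube that is known in advance, so a large negative integer can be used instead.

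In proofs we may assume that no comparison between different variables is a tie. Indeed, replacing each $x_j$ by $x_j-j\delta$, for sufficiently small $\delta>0$, removes the finitely many relevant ties and changes no winner.

\section{Flowchart problems}\label{flow}

A \emph{flowchart} consists of a finite set of \emph{registers} and a finite directed graph of instructions, one of which is designated as the first. The instructions are of the following kinds.
\begin{itemize}
\item $\ins{set}(u)$ and $\ins{clear}(u)$, where $u$ is a register, have one outgoing edge.
\item $\ins{read}(u)$ has two outgoing edges, labeled high and low.
\item $\ins{race}(z,U,T)$ has one outgoing edge for each $u\in U$. Here $\{z\}$, $U$ and $T$ are disjoint sets of registers and $|U|\in\{1,2\}$.
\item $\ins{halt}$ occurs exactly once and has no outgoing edge.
\end{itemize}
We subdivide each edge by two \emph{wait nodes}, and attach a path of two \emph{initial} wait nodes leading to the first instruction. From now on nodes and edges refer to this larger graph. It has no loops and no cycles of length two.

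\subsection{Variables and rows}

The variables are a reference $x_0$, an exit variable $x_*$, one variable for each register, and $200$ variables for each node $q$, called the \emph{copies} of $q$. Let $v_q$ be the maximum of the copies of $q$. For a node $q$ and a register $u$ define
$$\hat s_q=1-v_q/20,\qquad b_q=v_q-5,\qquad \hat u=\max\{u,\,x_0+\tfrac14\}.$$
A large value of $\hat s_q$ will mean that the computation is at $q$. Define the soft thresholds
$$[a\geq c]=\min\big\{1,\max\{0,\tfrac12+50(a-c)\}\big\},\qquad[a\leq c]=1-[a\geq c].$$
These equal the usual truth values whenever $|a-c|\geq0.01$. Each edge $p\to q$ has a \emph{guard} $\gamma_{pq}$. It is $1$ on an edge leaving a wait node. It is $[\hat u\geq0.7]$ on the edge leaving $\ins{set}(u)$, on the high edge of $\ins{read}(u)$ and on the $u$-edge of a race. It is $[\hat u\leq0.3]$ on the edge leaving $\ins{clear}(u)$ and on the low edge of $\ins{read}(u)$. Put
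\begin{align*}
\mathrm{hold}_q&=\min\Big\{[\hat s_q\geq0.3],\ \min_{q\to r}[\hat s_r\leq0.5]\Big\},\\
\mathrm{start}_q&=\max_{p\to q}\ \min\Big\{[\hat s_p\geq0.5],\ \gamma_{pq},\ \min_{o\to p}[\hat s_o\leq0.1]\Big\},\\
G_q&=\max\{\mathrm{hold}_q,\mathrm{start}_q\},\qquad g_q=20(1-G_q),
\end{align*}
where an empty minimum is $1$ and an empty maximum is $0$. We regard $g_q$ as a function of its \emph{inputs} $f_1,\dots,f_m$, which are the quantities $v_o$ and $\hat u$ occurring in it. This function has values in $[0,20]$, is $1000$-Lipschitz in the $\infty$-norm, and is rational at rational points.

Let $\eta=10^{-5}$ and $\Theta=\eta\Z\cap[-21,21]$. The rows are arranged in four levels.
\begin{description}
\item[Level 3.] The row $x_0$, and the row $v_q$ for each node $q$.
\item[Level 2.] The \emph{action rows} of each instruction $q$, which are
$$
\begin{array}{ll}
\ins{set}(u):&\max\{u,b_q\}-1,\\
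\ins{clear}(u):&\max\{u,b_q\},\\
\ins{race}(z,U,T):&\max\{z,\max U,b_q\}-1,\quad\max\{z,b_q\}+1,\quad\max\{a,b_q\}\ \text{ for }a\in T,\\
\ins{halt}:&\max\{x_*,b_q\}-H.
\end{array}
$$
\item[Level 1.] The rows $\hat u-0.1$ and $\max\{u,x_0+\frac12\}-1.9$, for each register $u$.
\item[Level 0.] For each copy $\xi$ of each node $q$, and each $\theta\in\Theta^{m+1}$, the row
\begin{equation}\label{table}
\max\{\xi,\ x_0+\theta_0,\ f_1+\theta_1,\dots,f_m+\theta_m\}-\beta_\theta,
\end{equation}
where $f_1,\dots,f_m$ are the inputs of $g_q$.
\end{description}
For each $q$ the numbers $\beta_\theta$ are chosen so that
\begin{equation}\label{means}
\operatorname{mean}\,(\beta_\theta:\theta\leq\sigma)=g_q(\sigma_0-\sigma_1,\dots,\sigma_0-\sigma_m),\quad\text{for all }\sigma\in\Theta^{m+1}.
\end{equation}
This system is triangular with respect to the componentwise order, so it has a unique rational solution.

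Let $B\geq25$ be an integer bounding the absolute values of the finite targets in all rows but the halt row, and set $H=4B$. Every finite target then has absolute value at most $5B$. Let $n_0$ be the number of rows listed and let $K=10^6Bn_0$. The \emph{flowchart problem} contains $K^\ell$ repetitions of each row of level $\ell$.

Suppose that a variable wins a row of level $\ell$. The rows of lower level make up a fraction at most $n_0/K$ of its rows of level at most $\ell$. Including them therefore changes the mean of its level $\ell$ targets by at most
\begin{equation}\label{weights}
10Bn_0/K=\eta.
\end{equation}

\subsection{Newton values}

Let $\D$ be the set of points at which $|x_0|\leq\eta$, every register lies in $[-2,2]$ and every copy lies in $[-0.1,20.1]$. There is no condition on $x_*$. Call a register $u$ \emph{high} if $u\geq0.6$, \emph{low} if $u\leq0.4$ and \emph{small} if $u<0.24$.

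\begin{lemma}\label{values}
At each point of $\D$ we have $|\N_{x_0}|\leq\eta$. For each node $q$, one copy has Newton value within $0.1$ of $0$, and all other copies have Newton value within $0.1$ of $g_q$. Each register $u$ has the following properties.
\begin{enumerate}
\item[(R1)] If $u$ is small then it can win only action rows.
\item[(R2)] If $u$ wins action rows, with mean target $c$, then $|\N_u-c|\leq0.01$. If $c=0$ then also $\N_u\geq0$.
\item[(R3)] If $u$ wins no action row, then either it wins no row at all and $u\leq0.26$, or $0.09\leq\N_u\leq1.01$. In the latter case $\N_u\leq0.11$ if $u$ is low and $\N_u\geq0.99$ if $u$ is high.
\end{enumerate}
In particular $\D$ is invariant under \eqref{iter}.
\end{lemma}

\begin{proof}
Remove ties by a perturbation of size less than $\eta/2$. Call the largest copy of $q$ its leader. The leader and the reference each win just one of the listed rows of level $3$, with target $0$, so \eqref{weights} gives their Newton values.

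Any other copy $\xi$ of $q$ cannot win through an occurrence in $v_q$. It can therefore win only its own rows \eqref{table}, through their first term. Writing $f_0=x_0$, it wins exactly those with $\theta\leq\sigma$, where $\sigma_a$ is the largest point of $\Theta$ below $\xi-f_a$. Since $|\xi-f_a|<21$, this point exists and is within $\eta$ of $\xi-f_a$. Thus $\sigma_0-\sigma_a$ is within $\eta$ of $f_a-x_0$, and within $3\eta$ of the unperturbed value of $f_a$. By \eqref{means} we have $|\N_\xi-g_q|\leq3000\eta<0.1$.

A register with $u<x_0+\frac14$ wins no row of level $0$ or $1$. A register with $u>x_0+\frac14$ wins its first row of level $1$, and wins the second exactly when $u>x_0+\frac12$. By \eqref{weights}, its mean target on levels $0$ and $1$ is then within $\eta$ of $0.1$ or of $1$, respectively. In particular this mean is positive. This proves (R1) and (R3), and a further use of \eqref{weights} proves (R2). Finally, the action targets of registers lie in $\{-1,0,1\}$, so $\N$ maps the convex set $\D$ into itself.
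\end{proof}

Set $s_q(0)=1$ for the second initial wait node and $s_q(0)=0$ for all other nodes. A \emph{starting point} is a point of $\D$ at which $|x_*|<1$ and every copy of every node $q$ is within $0.1$ of $20\big(1-s_q(0)\big)$. A \emph{run} is a sequence that begins at a starting point and in which all variables except possibly $x_*$ are updated by \eqref{iter}, under some schedule. The freedom in $x_*$ is needed only for Theorem~\ref{term}. Along a run define $s_q(k)\in[0,1]$ by
\begin{equation}\label{ideal}
s_q(k+1)=(1-\mu_k)s_q(k)+\mu_kG_q\big(\bm{x}(k)\big).
\end{equation}

\begin{lemma}\label{track}
At every step of every run, $|\hat s_q-s_q|\leq0.01$ for all nodes $q$.
\end{lemma}

\begin{proof}
The quantity $\phi=20(1-s_q)$ is updated to $(1-\mu_k)\phi+\mu_kg_q$. By Lemma~\ref{values}, each copy of $q$ has Newton value at most $g_q+0.1$, and the average of these Newton values is at least $\frac{199}{200}g_q-0.1\geq g_q-0.2$. By induction, each copy is at most $\phi+0.1$ and the average of the copies is at least $\phi-0.2$. Hence $|v_q-\phi|\leq0.2$.
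\end{proof}

Call $q$ \emph{closed} if $s_q<0.4$ and \emph{open} if $s_q\geq0.9$. A closed node has $v_q>11$ and $b_q>6$, so no register wins any of its action rows. An open node has $b_q<-2$, so every register exceeds $b_q$.

\section{Program simulation}\label{sim}

We measure the time of step $k$ by $\sum_{l<k}\mu_l$. An event happens \emph{soon} if it happens within a time bounded by an absolute constant. We often use the following observation. If a quantity is updated as in \eqref{iter} toward values that are at most $c$, then over a time $\tau$ its excess over $c$ shrinks by a factor $e^{-\tau}$ or better. The same holds with the inequalities reversed. Each step takes time at most $1$.

\subsection{Control}

For an edge $p\to q$, we say that \emph{control is at} $(p,q)$ if $s_q\geq0.4$ and $s_o\leq0.2$ for all $o\notin\{p,q\}$. The \emph{phase} starting at such a step ends at the first step at which some node outside $\{p,q\}$ is not closed. That step is not part of the phase. At step $0$ control is at the pair of initial wait nodes.

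\begin{lemma}\label{control}
Consider a phase that starts with control at $(p,q)$.
\begin{enumerate}
\item[(a)] We have $G_q=1$ throughout the phase. So, if the phase lasts, $q$ is soon open and stays open.
\item[(b)] Let $q\to r$, and suppose that throughout the phase the guards of all edges leaving $p$ or $q$ vanish, except possibly $\gamma_{pq}$ and $\gamma_{qr}$. If the phase ends, then it ends with control at $(q,r)$, and $\gamma_{qr}$ was positive at one of its steps. If $\gamma_{qr}=1$ at all steps of the phase from some step on, then the phase ends soon after that step.
\item[(c)] If $q$ is the halt node then the phase never ends.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma~\ref{track} to evaluate the soft thresholds. The successors of $q$ differ from $p$ and $q$, so they are closed. Thus $\mathrm{hold}_q=1$ whenever $s_q\geq0.4$, and (a) follows by induction.

For (b), a closed node contributes nothing to any start term. Hence $\mathrm{start}_o=0$ for every $o\notin\{q,r\}$. Once such a node has $s_o\leq0.2$, it has $G_o=0$ and keeps this bound. So only $r$ can end the phase. Suppose that it does. At the first step with $G_r>0$ we have $s_r\leq0.2$, so $\mathrm{start}_r>0$, and this must be due to the edge $q\to r$. At that step $\gamma_{qr}>0$ and $\hat s_p<0.11$. Therefore $s_p\leq0.2$ from then on, and the phase ends with control at $(q,r)$.

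If the phase lasts, then soon $s_q\geq0.6$, after which $\mathrm{hold}_p=0$. No predecessor of $q$ equals $q$ or $r$. So every predecessor $o$ now has $G_o=0$, and soon $s_o\leq0.05$. From then on $\gamma_{qr}=1$ implies $G_r=1$, which proves the last claim of (b).

In (c), $p$ is a wait node and $q$ has no outgoing edge. Thus $\mathrm{start}_o=0$ for all $o\neq q$, and every node outside $\{p,q\}$ keeps $s_o\leq0.2$.
\end{proof}

\subsection{Instructions}

An instruction $q$ is \emph{executed} if control, having arrived at $q$, passes through the two wait nodes on one of its outgoing edges and arrives at the next instruction. This takes three phases, during which all instructions other than $q$ are closed. By (R1) and (R3), a register that is not named in $q$ stays high if it is high, stays low if it is low, and is unchanged if it is small. By Lemma~\ref{control}(b), the two wait phases end soon, provided that the guard of any unused edge of $q$ continues to vanish. The initial phase ends for the same reason.

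\begin{lemma}\label{bits}
Under any schedule, when control arrives at $\ins{set}(u)$ or $\ins{clear}(u)$, the instruction is executed and leaves $u$ high or low, respectively. When control arrives at $\ins{read}(u)$ with $u$ high or low, the instruction is executed along the corresponding edge and $u$ stays high or low.
\end{lemma}

\begin{proof}
For $\ins{set}(u)$, once the node is open we have $\N_u\geq0.99$ by (R2). So, if the phase lasts, the guard soon becomes $1$ and stays $1$. By Lemma~\ref{control}(b) the phase ends, and the guard was positive at some step. At that step $u$ is high. Afterwards $\N_u\geq0.99$, whether or not $u$ wins the action row, so $u$ stays high.

The argument for $\ins{clear}(u)$ is the same. Here $\N_u\leq0.01$ while the node is open, a positive guard implies that $u$ is low, and a low $u$ either does not move or has $\N_u\leq0.11$.

For $\ins{read}(u)$, property (R3) shows that $u$ stays high or low, so the wrong guard vanishes throughout. It also shows that soon $u\geq0.71$ or $u\leq0.26$, respectively, and that this persists. The correct guard is then $1$.
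\end{proof}

The \emph{content} of a positive register is $E(u)=-\log_2u$. A high register has $|E(u)|\leq1$. A race compares contents and adds them, with an error that does not grow with their size.

\begin{lemma}\label{race}
There is an absolute constant $C_0\geq5$ with the following property. Let the schedule be bounded by $\bar\mu<1$ and put $C=\lceil C_0/(1-\bar\mu)\rceil$. Suppose that control arrives at $q=\ins{race}(z,U,T)$, where $z$ is high, each $a\in T$ is either high or positive and small, and the members of $U$ are positive with distinct contents of at least $C$. Let $u\in U$ have the least content, $E_*$. Then $q$ is executed along its $u$-edge. Afterwards $u$ is high, each $a\in T$ is positive and small, and $E(a)$ has increased by an amount in $[E_*-C,E_*+C]$.
\end{lemma}

\begin{proof}
Put $\Lambda(k)=-\sum_{l<k}\log_2(1-\mu_l)$. Write $\mathcal{O}(1)$ for a quantity bounded by an absolute multiple of $1/(1-\bar\mu)$, independently of $C_0$. Since $-\log_2(1-\mu_l)\leq2\mu_l/(1-\bar\mu)$, the function $\Lambda$ increases by $\mathcal{O}(1)$ over any bounded time.

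Let control arrive at step $k_0$. We consider the steps from $k_0$ on, for as long as all other instructions are closed. Let $k_c$ be the first of these steps, if any, at which $u$ beats $z$, with ties decided by index.

Before $k_c$ the members of $U$, which are at most $1/32$, win no rows and do not move. The register $z$ wins either both of its action rows or neither, and their mean target is $0$. By (R2) and (R3),
\begin{equation}\label{slow}
a(k+1)\geq(1-\mu_k)a(k)>0
\end{equation}
holds for $a=z$ before $k_c$, and for $a\in T$ at all of the steps considered.

From $k_c$ on, $u$ continues to beat $z$ and any other member of $U$. Indeed, while it does so, $z$ either stays fixed or has Newton value $-1$, and $u$ either stays fixed or has Newton value at least $0.09$. Thus $z$ never exceeds $z(k_c)$, and $u$ never falls below $u(k_c)$. Consequently any other member of $U$ never moves and its guard always vanishes. So Lemma~\ref{control}(b) applies with the $u$-edge. The guard of that edge vanishes up to and including step $k_c$, so the phase of $q$ cannot end until after $k_c$.

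Initially $E(z)\leq1$, so \eqref{slow} shows that $k_c$ does not occur while $\Lambda(k)-\Lambda(k_0)<E_*-1$. Before $k_c$, once $q$ is open, $z$ and the members of $T$ have Newton values in $[0,0.01]$. Hence, if $C_0$ is large enough, there is a step $k_1<k_c$, with $\Lambda(k_1)-\Lambda(k_0)=\mathcal{O}(1)$, at which $q$ is open and all of these registers are small. By (R1), from $k_1$ until $k_c$ each of them is multiplied by exactly $1-\mu_k$ at step $k$. Since $\Lambda\to\infty$, the step $k_c$ exists. From $z(k_c-1)\geq2^{-E_*}$ we obtain $\Lambda(k_c-1)-\Lambda(k_1)\leq E_*$. Together with the lower bound above, this gives
$$\Lambda(k_c)-\Lambda(k_1)=E_*+\mathcal{O}(1).$$

From $k_c$ to the end of the phase, $u$ wins its action row and $\N_u\geq0.99$. As for $\ins{set}(u)$, the phase soon ends and $u$ is left high. The execution finishes at a step $k_2$ with $\Lambda(k_2)-\Lambda(k_c)=\mathcal{O}(1)$.

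Finally let $a\in T$. Once $a$ is small it cannot increase, and in particular $a(k_1)\leq a(k_0)$. So $E(a)$ increases by at least $\Lambda(k_c)-\Lambda(k_1)$. By \eqref{slow} it increases by at most $\Lambda(k_2)-\Lambda(k_0)$. Both bounds are $E_*+\mathcal{O}(1)$, and we choose $C_0$ to exceed the implied constants.
\end{proof}

\subsection{Counter machines}

A \emph{counter machine} is a finite program acting on non-negative integers $c_1,\dots,c_\nu$. It can increment a counter, decrement a positive counter, branch on whether a counter is zero, or halt. On input $w$ it begins with $c_1=w$ and all other counters zero. There is a counter machine whose set of halting inputs is undecidable \cite{minsky}.

\begin{proposition}\label{machine}
For each counter machine $\M$ there is a flowchart with the following property. From $w$ and a rational $\bar\mu\in(0,1)$ one can compute a non-empty open box of starting points, with rational corners. In every run from this box with schedule bounded by $\bar\mu$, control reaches the halt node if $\M$ halts on $w$, and passes through infinitely many phases otherwise.
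\end{proposition}

\begin{proof}
Use registers $u_0,\dots,u_\nu$ and $z,e,e',e''$. Define the instruction sequences
\begin{align*}
\ins{move}(u,T)&=\ins{set}(z);\ \ins{race}(z,\{u\},T),\\
\ins{copy}(u,e')&=\ins{set}(e);\ \ins{set}(e');\ \ins{move}(u,\{e,e'\});\ \ins{move}(e,\{u\}),\\
\ins{double}(u)&=\ins{copy}(u,e');\ \ins{move}(e',\{u\}),
\end{align*}
and define $\ins{copy}(u,e'')$ likewise. Suppose that $u$ has content $E\geq3C$. By Lemmas~\ref{bits} and~\ref{race}, the first move in $\ins{copy}(u,e')$ leaves $u$ high and gives $e$ and $e'$ contents within $2C$ of $E$. The second gives $u$ a content within $4C$ of $E$. Hence $\ins{double}(u)$ gives $u$ a content within $7C$ of $2E$.

We represent the counters by the nominal contents
$$I(u_0)=2S,\qquad I(u_i)=4^{c_i}S,\quad i=1,\dots,\nu,$$
where the scale $S$ grows during the computation. Each step of $\M$, other than halting, first doubles all of $u_0,\dots,u_\nu$, which doubles $S$. It then continues as follows.
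\begin{itemize}
\item To increment $c_i$, double $u_i$ twice.
\item To decrement $c_i$, double every $u_j$ with $j\neq i$ twice. This multiplies $S$ by $4$.
\item To test $c_i$, perform $\ins{copy}(u_0,e');\ \ins{copy}(u_i,e'');\ \ins{set}(z);\ \ins{race}(z,\{e',e''\},\emptyset)$, and use the $e''$-edge as the branch for $c_i=0$.
\end{itemize}
The halting instructions of $\M$ are sent to the halt node. This flowchart depends only on $\M$.

Begin with scale $S_0=1000C$. The box consists of the interior starting points with $I(u_i)<E(u_i)<I(u_i)+1$ for $i=0,\dots,\nu$. After $l$ steps of $\M$ we have $S\geq2^lS_0$. In one step each $u_i$ is doubled or copied at most three times, and each operation changes $E(u_i)/I(u_i)$ by at most $7C/S$. By induction, between operations,
$$\left|\frac{E(u_i)}{I(u_i)}-1\right|\leq\frac1{S_0}+\sum_{l\geq0}\frac{21C}{2^lS_0}\leq0.043.$$
In particular every content to which an operation is applied is at least $3C$. In a test, $E(e')$ and $E(e'')$ are within five percent of $2S$ and $4^{c_i}S$. They are therefore distinct, and $E(e'')$ is the smaller exactly when $c_i=0$. So every branch is taken correctly.
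\end{proof}

\section{Convergence and termination}\label{results}

\subsection{Arbitrary undershooting}

The \emph{completion} of a flowchart problem is obtained by replacing each row $\rho$ by $\max\{\rho,x_*-H\}$. It has an exact solution, with $x_*=H$ and the other variables sufficiently negative.

\begin{lemma}\label{exit}
Fix a starting point and a schedule, and consider the orbit of \eqref{iter} for a flowchart problem.
\begin{enumerate}
\item[(a)] If control reaches the halt node, then the orbit for the completion converges to an exact solution.
\item[(b)] If control passes through infinitely many phases, then the orbit for the completion is the same orbit. It is bounded and does not converge. The residual of the completion is at least $1$ along it, and has no local minimum at any of its accumulation points.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\D$ each row other than the halt row has value at least $-B-2$, whereas $x_*-H\leq-3B$ when $x_*\leq B$. The halt row is not altered by completion. So the two orbits agree up to and including the first step, if any, at which $x_*>B$.

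In case (a) the halt node is eventually open for good. Then $x_*$ wins the halt row and increases toward $H$, so such a step exists. From that step on consider the completion. By induction, $x_*$ lies in $(B,H]$ and wins the halt row, and all other variables lie in $[-B,B]$. Put $\delta_k=H-x_*(k)$, so that $\delta_{k+1}=(1-\mu_k)\delta_k\to0$. Every row has value at least $-\delta_k$.

For a variable $\xi\neq x_*$, the difference $\xi-\N_\xi$ is the mean value of the rows that $\xi$ wins, or zero if there are none. It is therefore at least $-\delta_k$. Hence $\xi(k)+\delta_k$ is non-increasing, and the orbit converges. In the limit every row is non-negative. Suppose that one has limit $\epsilon>0$. For large $k$ its winner is some $\xi\neq x_*$, with $\xi-\N_\xi\geq\epsilon/(2n)-\delta_k$. The sum of the variables other than $x_*$ then falls by at least $\mu_k\big(\epsilon/(2n)-d\delta_k\big)$ at step $k$. This contradicts boundedness, since $\sum\mu_k=\infty$.

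In case (b) the halt node $h$ is always closed, by Lemma~\ref{control}(c). So $x_*$ never moves, the orbits agree, and they are bounded. Control arrives infinitely often at some node $q$. On arrival $s_q\geq0.4$, and at the start of the preceding phase $s_q\leq0.2$. By Lemma~\ref{track}, $v_q$ does not converge.

At each iterate and each accumulation point we have $v_h\geq11$, so $R\geq1$. At such a point, lower all copies of $h$ at unit speed. The $K^3$ repetitions of the row $v_h$ reduce $R$ at rate at least $11K^3$. The other rows of level $3$ do not change. There are at most $n_0K^2$ remaining rows, each of absolute value at most $6B$, and they increase $R$ at rate at most $6Bn_0K^2<K^3$. So the point is not a local minimum.
\end{proof}

\begin{theorem}\label{main}
For each counter machine $\M$ there are $A\in\Z^{n\times d}$ and $\bm{y}\in\Z^n$, with $A\otimes\bm{x}=\bm{y}$ solvable, that have the following property. From an input $w$ and a rational $\bar\mu\in(0,1)$ one can compute a non-empty open box $X\subset\R^d$ with rational corners such that, for every $\bm{x}(0)\in X$ and every sequence $\mu_k\in(0,\bar\mu]$ with $\sum_k\mu_k=\infty$, the orbit of \eqref{iter} behaves as follows.
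\begin{enumerate}
\item[(a)] If $\M$ halts on $w$, then it converges to a solution of $A\otimes\bm{x}=\bm{y}$.
\item[(b)] Otherwise it is bounded and does not converge, $R\big(\bm{x}(k)\big)\geq1$ for all $k$, and none of its accumulation points is a local minimum of $R$.
\end{enumerate}
In particular there is one problem on which convergence from a given rational point is undecidable, for every schedule with $\sup_k\mu_k<1$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{exit} to the flowchart of Proposition~\ref{machine}, and make the data integral as described in Section~\ref{newton}. This multiplies the residual by a factor of at least $1$. For the last claim take a machine whose set of halting inputs is undecidable, and start at the center of $X$.
\end{proof}

This also rules out a reliable stopping rule. On that problem, no algorithm that follows the iteration can both stop from every rational initial point and return a point with $R<1$ whenever the orbit converges to an exact solution. Such an algorithm would distinguish (a) from (b).

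Nor do restarts from a prescribed bounded region help. The iteration commutes with translating a variable together with its targets, and with scaling. We can therefore make $X$ contain any given cube. The matrix then depends on $w$, $\bar\mu$ and the cube, but its dimensions do not.

\subsection{The stopping rule}

By \emph{Hook's algorithm} with parameters $\mu$ and $t$ we mean \cite[Algorithm 2]{hook17}. It performs \eqref{iter} with $\mu_k=\mu$, keeps the least of the values $R\big(\bm{x}(1)\big),R\big(\bm{x}(2)\big),\dots$ seen so far, and terminates when $t$ consecutive iterations have failed to lower this record. On the problem of Theorem~\ref{main} it may give up during the simulation. We prevent this by hiding the simulation on alternate steps.

\begin{theorem}\label{term}
For each counter machine $\M$ and each rational $\mu\in(0,1)$ there are an integer regression problem and a computable map from inputs $w$ to rational initial points with the following property. For every $t\geq2$, Hook's algorithm in exact arithmetic terminates from the point assigned to $w$ if and only if $\M$ halts on $w$.

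In particular, for each such $\mu$ there is a problem on which termination is undecidable. On that problem the lengths of the terminating runs are not bounded by any computable function of the initial point.
\end{theorem}

\begin{proof}
Take the flowchart problem of Proposition~\ref{machine}, without completing it. Let it have $n$ rows, counting repetitions, and residual $R_0$. On $\D$, when $-1\leq x_*\leq H$, its rows have absolute value at most $6B$. In the runs of that proposition some node is closed at every step, so $R_0\geq1$.

Put $P=7B$ and $Q=P(2-\mu)/\mu$. Introduce variables $\alpha,\alpha',\zeta$. Replace each old row $\rho$ by $\max\{\rho,\alpha\}$. Add $n$ repetitions of $\max\{\zeta,\alpha'\}$, and one each of
$$\alpha-Q,\qquad\alpha'-Q,\qquad\max\{\alpha,\alpha'\}+(n+3)Q,\qquad\max\{\zeta,x_*-2\}.$$
Start the old variables at the center of the box for $w$ and $\bar\mu=\mu$. Start the new ones at $(\alpha,\alpha',\zeta)=(P+\delta,-P,0)$, where the rational $\delta\in(0,1)$ is chosen below. With $\delta_k=(1-\mu)^k\delta$, we claim that
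$$\alpha(k)=(-1)^kP+\delta_k,\qquad\alpha'(k)=-(-1)^kP,\qquad\zeta(k)=0.$$
All targets of $\zeta$ are $0$, and those of $x_*$ are $2$ and $H$, so $\zeta=0$ and $-1<x_*\leq H$ throughout. On an even step $\alpha$ wins all $n$ old rows, its own row and the row shared with $\alpha'$. Its Newton value is $\big(Q-(n+3)Q\big)/(n+2)=-Q$, while that of $\alpha'$ is $Q$. On an odd step $\alpha$ wins only its own row, $\alpha'$ wins the $n$ new repeated rows, and the two Newton values are exchanged. The claim follows from $(1-\mu)P-\mu Q=-P$.

Thus the old variables other than $x_*$ rest on even steps and take one step of a run on odd steps. Proposition~\ref{machine} applies to this run.

Define
$$F(s)=\tfrac12\Big(ns^2+(s-Q)^2+\big(s+(n+3)Q\big)^2\Big),\qquad R_*=F(P)+\tfrac12(P+Q)^2.$$
Note that $F'(s)=(n+2)(s+Q)>0$ for $s>0$. With $\omega=\max\{0,x_*-2\}$, the new residual at step $k$ is
$$
R=\begin{cases}F(P+\delta_k)+\frac12(P+Q)^2+\frac12\omega^2,&\text{for $k$ even},\\[2pt]
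F(P)+\frac12(P+Q-\delta_k)^2+R_0+\frac12\omega^2,&\text{for $k$ odd}.\end{cases}
$$
Let $\epsilon=\min\{\frac12,2\mu^2\}$, and choose $\delta$ so that $\delta(P+Q)\leq\frac12$ and $F(P+\delta)<F(P)+\epsilon$. Then $R\geq R_*+\frac12$ on every odd step. At step $2$ the variable $x_*$ has not yet moved, so $R\big(\bm{x}(2)\big)<R_*+\epsilon$.

If $\M$ does not halt, then $x_*$ never moves and $\omega=0$. Every even step lowers the record, so the algorithm does not terminate.

If $\M$ halts, then in the unstopped iteration $x_*$ wins the halt row on all sufficiently late odd steps. Its Newton value on those steps is at least $(H+2)/2\geq4$. On an even step it either rests or decreases toward $2$. So it eventually reaches $2$ and never falls below $2$ again. On all sufficiently late even steps we then have $\omega\geq2\mu$ and $R\geq R_*+2\mu^2$. The record is therefore lowered only finitely often, and the algorithm terminates.

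Finally make the data integral as before. A computable bound on the lengths of terminating runs would decide termination, which gives the last claim.
\end{proof}

\subsection{Full steps}

\begin{theorem}\label{pspace}
Let $\mu_k=1$ for all $k$. Given rational $A$, $\bm{y}$ and $\bm{x}(0)$, it is PSPACE-complete to decide whether $R\big(\bm{x}(k)\big)=0$ for some $k$. Moreover there is a family of problems with $d\to\infty$ and $n=\mathcal{O}(d^4)$ that have periodic orbits of least period $2^{\Omega(d)}$.
\end{theorem}

\begin{proof}
Each $x_j(k)$ is either $x_j(0)$ or the mean of the targets of $x_j$ over a non-empty set of rows. So the orbit contains at most $2^{nd}$ points, each of polynomial bit length. Following it for $2^{nd}$ steps takes polynomial space.

For hardness, fix a deterministic Turing machine with a binary tape, confined to the $L$ cells supplied as input, whose acceptance problem is PSPACE-complete. We may assume that it accepts only with its head on the first cell, and loops forever instead of rejecting. Use one register for each cell, initially $0$ or $1$. For each pair of a state and a head position use a $\ins{read}$ instruction. Follow each of its edges by a $\ins{set}$ or $\ins{clear}$ instruction leading to the next pair. The accepting pair is the halt node.

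This flowchart has $\mathcal{O}(L)$ nodes and bounded degrees. Up to the naming of inputs, the functions $g_q$ therefore come from a finite list independent of $L$. So $B$, the common denominator of the targets and the number of rows \eqref{table} per copy are bounded by constants. Hence $d$, $n_0$ and $K$ are $\mathcal{O}(L)$, we have $n\leq n_0K^3=\mathcal{O}(L^4)$, and the completion can be written down in polynomial time.

By Lemmas~\ref{bits} and~\ref{exit}, which hold for every schedule, the orbit converges to an exact solution if the machine accepts, and has $R\geq1$ throughout otherwise. A convergent orbit with finitely many points reaches its limit. This proves hardness.

For the last claim use a machine that repeatedly adds one, modulo $2^L$, to the number on its tape. The orbit is eventually periodic, and each of the $2^L$ patterns of high and low registers recurs forever. So the least period is at least $2^L$.
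\end{proof}

\section*{Discussion}

We have shown that undershooting cannot give Newton's method a general convergence guarantee for max-plus regression. With full steps the iteration has finitely many states, and its outcome can be determined in polynomial space. With steps bounded away from one, a variable can approach its target without reaching it and can pause on the way. This supplies unbounded memory, and no schedule prevents the iteration from using it. A guarantee must therefore restrict the data or change the direction of the step. One such change is to omit the division by the number of rows won, which gives the subgradient method analyzed in \cite{ddkl}.

These are worst case results, and they do not conflict with the good performance reported in \cite{hook17,hook19}. The dimensions in Theorems~\ref{main} and~\ref{term} are fixed but very large, and both theorems rely on exact arithmetic. The orbits constructed in Theorem~\ref{pspace} involve only rationals with $\mathcal{O}(\log n)$ bits.

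All of our problems contain heavily repeated rows. We do not know whether Theorem~\ref{main} has an analogue for matrices in general position, or whether vanishing step sizes force the iterates to converge for such matrices. It would also be interesting to find the least number of variables for which convergence is undecidable.

\begin{thebibliography}{99}

\bibitem{amp} E.~Asarin, O.~Maler and A.~Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. \emph{Theoret. Comput. Sci.}, 138:35--65, 1995.

\bibitem{butk} P.~Butkovi\v{c}. \emph{Max-linear Systems: Theory and Algorithms}. Springer, 2010.

\bibitem{ddkl} D.~Davis, D.~Drusvyatskiy, S.~Kakade and J.~D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 20:119--154, 2020.

\bibitem{fs} J.~Fearnley and R.~Savani. The complexity of the simplex method. In \emph{Proc. STOC}, 2015.

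\bibitem{hkpv} T.~A. Henzinger, P.~W. Kopke, A.~Puri and P.~Varaiya. What's decidable about hybrid automata? \emph{J. Comput. System Sci.}, 57:94--124, 1998.

\bibitem{hr} T.~A. Henzinger and J.-F. Raskin. Robust undecidability of timed and hybrid systems. In \emph{Proc. HSCC}, 2000.

\bibitem{hook17} J.~Hook. Linear regression over the max-plus semiring: algorithms and applications. arXiv:1712.03499, 2017.

\bibitem{hook19} J.~Hook. Max-plus linear inverse problems: 2-norm regression and system identification of max-plus linear dynamical systems with Gaussian noise. arXiv:1902.08194, 2019.

\bibitem{kcg} P.~Koiran, M.~Cosnard and M.~Garzon. Computability with low-dimensional dynamical systems. \emph{Theoret. Comput. Sci.}, 132:113--128, 1994.

\bibitem{llx} H.~Li, H.~Lin and J.~Xu. Hinge regression tree: a Newton method for oblique regression tree splitting. arXiv:2602.05371, 2026.

\bibitem{mb} A.~Magnani and S.~P. Boyd. Convex piecewise-linear fitting. \emph{Optim. Eng.}, 10:1--17, 2009.

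\bibitem{minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{muller} D.~E. Muller and W.~S. Bartky. A theory of asynchronous circuits. In \emph{Proc. International Symposium on the Theory of Switching}. Harvard University Press, 1959.

\bibitem{rw} T.~Roughgarden and J.~R. Wang. The complexity of the $k$-means method. In \emph{Proc. ESA}, 2016.

\end{thebibliography}
\end{document}
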